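# Decidability of the unification and admissibility problems for K4, S4, GL and Grz with nominals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unification and admissibility are decidable for the unimodal logics K4, S4, GL and Grz extended with nominals, even with parameters. Without parameters, the problems are NExpTime- and coNExpTime-complete, respectively. So, over transitive frames, the second modal operator in the undecidability theorem of Wolter and Zakharyaschev is indispensable. Unification stays decidable if the universal modality and the satisfaction operators @ may occur in the input but not in the substituted formulas. It becomes undecidable if @ may occur in both. Nominals do change the structure of the set of unifiers. In the parameter-free languages of these four logics, unification is finitary with one nominal and nullary with two or more. With a fixed finite number $k\ge5$ of nominals, it is undecidable whether every two unifiers of a given formula are instances of a common unifier. As an application, concept unification relative to knowledge bases is decidable in the description logic $\mathcal{SO}$ restricted to a single, transitive role.

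*Keywords:* unification, admissible rule, hybrid logic, description logic, unification type.

## 1. Introduction

A substitution $s$ is a *unifier* of a formula $\varphi$ in a logic $L$ if $s(\varphi)\in L$. The *unification problem* for $L$ asks whether a given formula has a unifier. The *admissibility problem* asks whether every common unifier of the premises of a given rule unifies its conclusion. In a consistent logic, $\varphi$ has no unifier exactly when $\varphi/\bot$ is admissible. Both problems also have a version with *parameters*, which are atoms that substitutions leave fixed.

For K4, S4, GL and Grz these problems are decidable, even with parameters [Rybakov 1997]. Every formula has a finite complete set of unifiers [Ghilardi 2000; Jeřábek 2015a], and the complexity of admissibility is known [Jeřábek 2020]. Wolter and Zakharyaschev [2008] proved both problems undecidable for K and K4 with the universal modality. They proved the same for K and K4 with *nominals* (atoms true at exactly one point), provided there are at least two modal operators.

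Pawlowski [2026] has recently shown that unification is undecidable already in K. In view of this, one may ask how much harm the nominals themselves do. What happens if they are added to a logic whose unification problem is decidable, such as unimodal K4? This case does not seem to have been considered.

*Our first main result is that unification and admissibility, with parameters, are decidable for unimodal K4, S4, GL and Grz with nominals.*

The usual arguments for transitive logics rest on the possibility of joining any models under a new root. With nominals this fails, since two models may use the same name for different points. We replace it by an argument that keeps just one named point of each kind.

*Our second result is that, for these four logics with nominals, the decidability of unification depends on the language of the substituted formulas.* The input may contain the universal modality, and the problem remains decidable as long as the substituted formulas use only nominals and the ordinary modality. If a single satisfaction operator $@_r$ is allowed in both places, the problem is undecidable, even without parameters. This includes S4 and Grz, for which parameter-free unification with the universal modality alone is trivially decidable.

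*Our third result is that nominals destroy the finite description of all unifiers.* Without parameters, every formula has a finite complete set of unifiers if the language has one nominal. If it has two or more, there is a unifiable formula with no maximal unifier, as happens in K [Jeřábek 2015b]. If it has a fixed finite number $k\ge5$ of nominals, no algorithm decides whether the unifiers of a given formula form a directed set.

Section 2 introduces the logics and proves the first result. Section 3 treats satisfaction operators and the universal modality. Sections 4 and 5 study the generality order on unifiers, and Section 6 draws a consequence for description logics.

## 2. Unification in transitive modal logics with nominals

The language $\mathcal H$ is built from variables, parameters and nominals, countably many of each, using the Boolean connectives and $\Diamond$. We put $\Box\varphi=\neg\Diamond\neg\varphi$, $\Diamond^+\varphi=\varphi\vee\Diamond\varphi$ and $\Box^+\varphi=\varphi\wedge\Box\varphi$.

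Throughout, $L$ is one of K4, S4, GL and Grz. A frame $(W,R)$ is an *$L$-frame* if $R$ is, respectively, a transitive relation, a quasi-order, a strict partial order or a partial order. In the last two cases there must be no infinite strictly ascending chain.

We say that $x$ *sees* $y$ if $xRy$. The *cone* of $x$ consists of $x$ and the points it sees, and the *cluster* of $x$ consists of the points with the same cone. An *$L$-cluster* is a finite $L$-frame with only one cluster.

Let $V$ be a union of cones in an $L$-frame, possibly empty. To *attach* an $L$-cluster $C$ below $V$ is to add $C$ as a set of new points that see, outside $C$, exactly the points of $V$. The result is an $L$-frame. When we attach a single point without further comment, it is irreflexive for GL and reflexive otherwise, and all atoms are false at it.

A *loose model* is an $L$-frame with an arbitrary valuation of all atoms. It is a *partial model* if every nominal is true at no more than one point, and a *model* if every nominal is true at exactly one point. A point where $n$ is true is an *$n$-point*. The logic $L_{\mathcal H}$ is the set of formulas true throughout all models. These formulas are also true throughout all partial models, because missing nominals can be put on a new isolated point.

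Substitutions fix parameters and nominals. For a loose model $\mathfrak M$, we obtain $s(\mathfrak M)$ by making each variable $p$ true where $s(p)$ is true in $\mathfrak M$. Thus $\varphi$ holds at a point of $s(\mathfrak M)$ iff $s(\varphi)$ holds there in $\mathfrak M$.

**Theorem 2.1.** *The unification and admissibility problems for $L_{\mathcal H}$ are decidable, with parameters allowed. For inputs without parameters, they are NExpTime-complete and coNExpTime-complete, respectively.*

We need two tools. A formula $\theta$ has the *extension property* if, in every finite rooted loose model where $\theta$ is true outside the root cluster, one can make $\theta$ true everywhere by changing only the values of variables in the root cluster. The following result is due to Ghilardi [2000] and, with parameters, to Jeřábek [2015a, Theorem 3.2]. It holds for every normal extension of K4 with the finite model property. We apply it to $L$, counting the nominals among the parameters.

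**Fact 2.2.** *If $\theta$ has the extension property, then there is a substitution $s$, introducing only atoms of $\theta$, such that $s(\theta)$ and all formulas $\Box^+\theta\to(s(p)\leftrightarrow p)$ are true throughout all loose models.*

The second tool is a standard filtration. For a finite set $\Gamma$ of formulas, the *$\Gamma$-type* of a point is the set of members of $\Gamma$ true at it.

**Lemma 2.3.** *Let $\Gamma$ be finite and closed under subformulas. For every model there is a model with at most $2^{|\Gamma|}$ points that realises the same $\Gamma$-types.*

*Proof.* For each realised type $t$ choose a point $x_t$ of that type. For GL and Grz, choose it of least ordinal rank, where proper successors have smaller rank. Write $t\to t'$ if $x_t$ sees a point of type $t'$. The transitive closure of $\to$ makes the realised types an $L$-frame. For GL and Grz this is because every arrow witnessed by a point other than $x_t$ lowers the rank of the chosen point.

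Make an atom of $\Gamma$ true at $t$ iff it belongs to $t$. Each nominal of $\Gamma$ is then true exactly once, and the other nominals may be put anywhere. If $\Diamond\chi\in t$, then $t\to t'$ for some $t'\ni\chi$. If $\Diamond\chi\in\Gamma$, $t\to t'$ and $t'$ contains $\chi$ or $\Diamond\chi$, then $\Diamond\chi\in t$. By induction on formulas, $t$ has $\Gamma$-type $t$. ∎

The *$\Gamma$-trace* of a point is the set of members of $\Gamma$ true somewhere in its cone. For $T\subseteq2^\Gamma$, the formula

$$[T]=\bigvee_{t\in T}\Big(\bigwedge_{\gamma\in t}\Diamond^+\gamma\wedge\bigwedge_{\gamma\in\Gamma\setminus t}\neg\Diamond^+\gamma\Big)$$

says that the $\Gamma$-trace belongs to $T$.

Fix a rule $\varphi/\psi$; several premises can be replaced by their conjunction. Let $\Sigma$ be the set of subformulas of $\varphi$ and $\psi$, let $N$ be the set of nominals in $\Sigma$, and put

$$\Delta=\Sigma\cup\{n\wedge\Diamond^+\chi\mid n\in N,\ \chi\in\Sigma\}.$$

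By the *trace* $\mathrm{tr}(x)$ we mean the $\Delta$-trace. For $t\subseteq\Delta$ and $n\in N$, let

$$t(n)=\{\chi\in\Sigma\mid n\wedge\Diamond^+\chi\in t\}.$$

Suppose that the cone of $x$ is a partial model and $t=\mathrm{tr}(x)$. Then $t(n)\ne\emptyset$ iff this cone contains an $n$-point $a$. In that case

$$\mathrm{tr}(a)=t(n)\cup\{m\wedge\Diamond^+\chi\mid m\in N\cap t(n),\ \chi\in t(m)\}.\tag{1}$$

Call $X\subseteq2^\Delta$ *coherent* if, for each $n\in N$, all nonempty sets $t(n)$ with $t\in X$ coincide.

Given $Y\subseteq\Delta$ and an $L$-cluster $C$ with a valuation, we can evaluate the formulas of $\Delta$ in $C$ *over $Y$*. The only unusual clause is that $\Diamond\chi$ is true at $x$ iff $\chi\in Y$ or $x$ sees a point of $C$ where $\chi$ is true. The *trace of $C$ over $Y$* consists of $Y$ and the members of $\Delta$ true somewhere in $C$. If $C$ is the root cluster of a loose model and $Y$ is the set of members of $\Delta$ true somewhere outside $C$, these are the actual truth values and the actual trace.

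**Definition 2.4.** Let $T\subseteq2^\Delta$. A *task* for $T$ is a pair $(Y,C)$ such that:

- $Y=\bigcup X$ for some coherent, possibly empty, $X\subseteq T$;
- $C$ is an $L$-cluster with a valuation of the parameters and nominals in $\Sigma$;
- each $n\in N$ is true at no more than one point of $C$, and at none if $Y(n)\neq\emptyset$.

A *solution* is a valuation of the variables in $C$ under which, over $Y$, the formula $\varphi$ is true throughout $C$ and the trace of $C$ is in $T$.

We call $T$ a *certificate* if:

- (c1) there is a model in which $\varphi$ is true everywhere, $\psi$ is false somewhere, and all traces are in $T$;
- (c2) every task for $T$ has a solution.

**Lemma 2.5.** *The rule $\varphi/\psi$ is not admissible in $L_{\mathcal H}$ iff it has a certificate.*

*Proof.* $(\Rightarrow)$ Suppose that $s(\varphi)\in L_{\mathcal H}$ and that a model $\mathfrak M_0$ refutes $s(\psi)$. Note that $s$ may use any number of nominals outside $N$. The *$s$-trace* of a point in a loose model $\mathfrak U$ is its trace in $s(\mathfrak U)$. Call $\mathfrak U$ *lean* if it contains $\mathfrak M_0$ as a generated submodel and:

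- (i) nominals outside $N$ are false outside $\mathfrak M_0$;
- (ii) every cone of $\mathfrak U$ is a partial model;
- (iii) for each $n\in N$, distinct $n$-points have distinct $s$-traces.

The model $\mathfrak M_0$ is lean. Choose a lean $\mathfrak U$ whose set $T$ of $s$-traces is maximal under inclusion. Then $s(\mathfrak M_0)$ witnesses (c1).

For (c2), take a task $(Y,C)$ with $Y=\bigcup X$ and $X\subseteq T$ coherent. For each $t\in X$ choose a point $u_t$ of $\mathfrak U$ with $s$-trace $t$. Let $V$ be the union of the cones of these points.

We claim that no nominal is true at two points of $V$. For nominals outside $N$ this follows from (i). Let $n\in N$, and let $a$ and $a'$ be $n$-points in the cones of $u_t$ and $u_{t'}$. Then $t(n)$ and $t'(n)$ are nonempty, hence equal. For each $m\in N\cap t(n)$, the sets $t(m)$ and $t'(m)$ are also nonempty, hence equal. By (1), $a$ and $a'$ have the same $s$-trace, and so $a=a'$ by (iii).

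Now attach $C$ below $V$, making false in $C$ all atoms that the task does not interpret. The resulting $\mathfrak U'$ satisfies (i). It also satisfies (ii), since a nominal $n$ true in $C$ has $Y(n)=\emptyset$ and so is false throughout $V$. Hence $s(\varphi)$ is true throughout $C$.

The members of $\Delta$ true somewhere in $V$ in $s(\mathfrak U')$ are exactly those in $Y$. So the valuation of $s(\mathfrak U')$ on $C$ solves the task, provided that the $s$-trace of the points of $C$ is in $T$. If it were not, $\mathfrak U'$ would also satisfy (iii), contrary to the maximality of $T$.

$(\Leftarrow)$ Let $T$ be a certificate. For a finite set $\Gamma$, the formula

$$\mathit{Agr}(\Gamma)=\bigwedge_{n\in N}\ \bigwedge_{\gamma\in\Gamma}\big(\Diamond^+(n\wedge\gamma)\to\Box^+(n\to\gamma)\big)$$

says that, for each $n\in N$, all $n$-points in the cone agree on $\Gamma$. (Pawlowski [2026] uses a similar agreement formula in place of a nominal.) Take a new variable $z$ and put

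$$\upsilon=\mathit{Agr}\big(\{z\}\cup\{\Diamond^+\chi\mid\chi\in\Sigma\}\big),\qquad\theta=\upsilon\to(\varphi\wedge[T]).$$

We show that $\theta$ has the extension property. Consider a finite rooted loose model with root cluster $C$ in which $\theta$ is true on the set $V$ of all other points.

*Case 1:* some $n\in N$ is true at $x\in C$ and at some $y\neq x$. Give $z$ at $x$ the value opposite to its value at $y$. Then $\upsilon$ is false throughout $C$.

*Case 2:* for some $n\in N$, two $n$-points of $V$ disagree on $z$ or on some $\Diamond^+\chi$ with $\chi\in\Sigma$. Then $\upsilon$ is already false throughout $C$.

*Case 3:* neither of the above. Then $\upsilon$ is true on $V$, so the traces of the points of $V$ form a set $X\subseteq T$. A nonempty $t(n)$ with $t\in X$ is the common $\Sigma$-trace of the $n$-points of $V$. Hence $X$ is coherent. As Case 1 does not apply, $(\bigcup X,C)$ is a task. Its solution makes $\varphi\wedge[T]$ true throughout $C$.

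Let $s$ be given by Fact 2.2. Every substitution instance of $\upsilon$ is true throughout every model, so $s(\varphi)\in L_{\mathcal H}$. In the model from (c1), $\theta$ is true everywhere. There $s(\psi)$ is equivalent to $\psi$, and so $s(\psi)\notin L_{\mathcal H}$. ∎

*Proof of Theorem 2.1.* There are finitely many candidates $T$. By Lemma 2.3, applied to the subformulas of the formulas $\Diamond^+\delta$ with $\delta\in\Delta$, it suffices in (c1) to consider models of exponential size. In (c2), points of $C$ that agree on all parameters and nominals can be identified, since a solution for the smaller cluster can be copied back. This leaves finitely many tasks, and decidability follows.

Without parameters, the remaining clusters have at most $|N|+1$ points. There are then only exponentially many tasks and candidate solutions. To test whether $Y$ is the union of a coherent subset of $T$, check whether it is the union of

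$$\{t\in T\mid t\subseteq Y\text{ and }t(n)\in\{\emptyset,Y(n)\}\text{ for all }n\in N\}.$$

This set is coherent and contains every coherent subset of $T$ with union $Y$. So a certificate can be guessed and verified in exponential time.

For the lower bound we use dependency quantified Boolean formulas. The input is a Boolean formula $\chi(x_1,\dots,x_k,y_1,\dots,y_m)$ and sets $D_1,\dots,D_m\subseteq\{1,\dots,k\}$. The question is whether there are Boolean functions $f_j$ of $(x_i)_{i\in D_j}$ that make $\chi(x_1,\dots,x_k,f_1,\dots,f_m)$ a tautology. This problem is NExpTime-complete [Peterson et al. 2001].

Take nominals $n_i^0,n_i^1$ for $i\le k$, and let $\xi_j=\bigwedge_{i\in D_j}(\Diamond^+n_i^0\vee\Diamond^+n_i^1)$. Let $\varphi$ be the implication with antecedent $\bigwedge_i(\Diamond^+n_i^0\leftrightarrow\neg\Diamond^+n_i^1)$ and consequent

$$\chi(\Diamond^+n_1^1,\dots,\Diamond^+n_k^1,p_1,\dots,p_m)\wedge\bigwedge_j\Big(\big(p_j\to\Box(\xi_j\to p_j)\big)\wedge\big(\neg p_j\to\Box(\xi_j\to\neg p_j)\big)\Big).$$

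If the $f_j$ exist, then $s(p_j)=f_j\big((\Diamond^+n_i^1)_{i\in D_j}\big)$ is a unifier. Indeed, a point satisfying the antecedent agrees on $\Diamond^+n_i^1$, for $i\in D_j$, with each successor satisfying $\xi_j$.

Conversely, let $s$ be a unifier. For $e\in\{0,1\}^k$, build a partial model from isolated points $a_i$ named $n_i^{e_i}$. Attach a point $b_j$ below $\{a_i\mid i\in D_j\}$ for each $j$, and then a root below everything. The value of $s(p_j)$ at $b_j$ is a function $f_j$ of $(e_i)_{i\in D_j}$. As $s(\varphi)$ holds at the root, $s(p_j)$ has the same value there, and $\chi(e,f_1,\dots,f_m)$ is true. ∎

The substitution built in Lemma 2.5 uses only the nominals of the rule. So both problems are also decidable when the language has finitely many nominals.

## 3. Unification with satisfaction operators and the universal modality

The language $\mathcal H(\forall)$ extends $\mathcal H$ with formulas $\forall\chi$, true iff $\chi$ is true at all points. Its fragment $\mathcal H(@)$ allows $\forall$ only in the combination $@_n\chi=\forall(n\to\chi)$. Let $L_\forall$ and $L_@$ be the sets of formulas of these languages that are true throughout all models.

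**Theorem 3.1.** *It is decidable, given an $\mathcal H(\forall)$-formula $\Phi$, possibly with parameters, whether $s(\Phi)\in L_\forall$ for some substitution $s$ with values in $\mathcal H$.*

*Proof.* Replace $\Phi$ by $\forall\Phi$, and remove nested occurrences of $\forall$ using

$$\forall\chi(\forall\eta)\leftrightarrow\big(\forall\eta\wedge\forall\chi(\top)\big)\vee\big(\neg\forall\eta\wedge\forall\chi(\bot)\big).$$

We may thus assume that $\Phi$ is a Boolean combination of formulas $\forall\chi$ with $\chi\in\mathcal H$. Let $N$ be a nonempty finite set of nominals containing those of $\Phi$, and take a nominal $r\notin N$. Obtain $\Phi^r$ by replacing each $\forall\chi$ with $\Box(\neg\Diamond^+r\to\chi)$, and put

$$\varphi=\Big(r\wedge\bigwedge_{n\in N}\Diamond(n\wedge\neg\Diamond^+r)\Big)\to\Phi^r.$$

By Theorem 2.1, it suffices to show that the required $s$ exists iff $\varphi$ is unifiable in $L_{\mathcal H}$.

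Suppose that $s(\Phi)\in L_\forall$, where $s$ has values in $\mathcal H$. Replacing every nominal outside $N$ by a fixed member of $N$ preserves this, so assume that $s$ uses only nominals from $N$. Let the antecedent of $\varphi$ hold at a point $x$ of some model. The successors of $x$ satisfying $\neg\Diamond^+r$ form a generated submodel that contains the points named in $N$. Hence $s(\Phi)$ holds in it, that is, $s(\Phi^r)$ holds at $x$.

Conversely, let $s$ unify $\varphi$, and obtain $s'$ by replacing all nominals outside $N$ with $\bot$. Given a model $\mathfrak M$, attach a point $x$ below it and move all nominals outside $N$ to $x$. At the old points, $s(p)$ now has the value that $s'(p)$ had in $\mathfrak M$. The antecedent of $\varphi$ holds at $x$, so $s(\Phi^r)$ does too. Hence $s'(\Phi)$ holds in $\mathfrak M$. ∎

**Theorem 3.2.** *Let $\Lambda$ be a logic in the language $\mathcal H(@)$ that contains $\mathrm{K4}_@$ and is contained in $\mathrm{GL}_@$ or in $\mathrm{Grz}_@$. If substitutions may take values in $\mathcal H(@)$, then unification and admissibility for $\Lambda$ are undecidable, even without parameters and with only one operator $@_r$.*

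*Proof.* We reduce the domino problem. Given a finite set $D$ and relations $H,V\subseteq D\times D$, it asks for a *tiling*: a map $f\colon\mathbb N^2\to D$ with $(f(k,l),f(k+1,l))\in H$ and $(f(k,l),f(k,l+1))\in V$ for all $k,l$. This problem is undecidable [Berger 1966]. By König's lemma, if there is no tiling, then some finite square cannot be tiled.

Coordinates will be points of two Rieger–Nishimura ladders, a device familiar from undecidable superintuitionistic calculi [Chagrov and Zakharyaschev 1997]. The unifier will be defined by cases, as in Wolter and Zakharyaschev [2008].

Take nominals $r,a_0,a_1,b_0,b_1$ and $n_d$ for $d\in D$. Write $\mathsf E\chi$ for $@_r\Diamond^+\chi$, and put

$$\begin{aligned}
\lambda_a&=(\Diamond^+a_0\vee\Diamond^+a_1)\wedge\neg\Diamond^+b_0\wedge\neg\Diamond^+b_1,\\
\mathit{next}_a(p,p')&=\lambda_a\wedge\Diamond^+p\wedge\neg p\wedge\neg\Diamond^+p',\\
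G_a(p,p')&=\mathsf Ep'\wedge\mathsf E\,\mathit{next}_a(p,p')\wedge\neg\mathsf E\big(((p\vee p')\wedge\neg\lambda_a)\vee(p\wedge\Diamond^+p')\vee(p'\wedge\Diamond^+p)\big),\\
\tau_d(p,p',q,q')&=\mathsf E(\Diamond^+n_d\wedge\Diamond^+p\wedge\neg\Diamond^+p'\wedge\Diamond^+q\wedge\neg\Diamond^+q').
\end{aligned}$$

Define $\lambda_b$, $\mathit{next}_b$ and $G_b$ by exchanging $a$ and $b$. Write $p''$ for $\mathit{next}_a(p,p')$ and $q''$ for $\mathit{next}_b(q,q')$. Let $B$ be the conjunction of:

- $G_a(p',p'')$, $G_b(q',q'')$ and $\bigvee_d\tau_d(p,p',q,q')$;
- $\neg\big(\tau_d(p,p',q,q')\wedge\tau_{d'}(p',p'',q,q')\big)$ for all $(d,d')\notin H$;
- $\neg\big(\tau_d(p,p',q,q')\wedge\tau_{d'}(p,p',q',q'')\big)$ for all $(d,d')\notin V$.

Finally, let

$$A(p,p',q,q')=G_a(a_0,a_1)\wedge G_b(b_0,b_1)\wedge\big(G_a(p,p')\wedge G_b(q,q')\to B\big).$$

We show that $\neg A$ is unifiable in $\Lambda$ iff there is no tiling.

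Suppose that $f$ is a tiling. Consider the strict partial order with the following points:

- $\alpha_k$ for $k\in\mathbb N$, seeing exactly the $\alpha_i$ with $i\le k-2$, where $\alpha_0,\alpha_1$ are named $a_0,a_1$;
- $\beta_l$ for $l\in\mathbb N$, ordered in the same way, where $\beta_0,\beta_1$ are named $b_0,b_1$;
- for each $d\in D$, a point named $n_d$ that sees nothing;
- $e_{k,l}$, seeing exactly $\alpha_0,\dots,\alpha_k$, $\beta_0,\dots,\beta_l$ and the point named $n_{f(k,l)}$;
- a point named $r$ that sees all other points.

This is a GL-frame, and its reflexive closure is a Grz-frame. In both, $\mathsf E$ means "somewhere", and $\lambda_a$ is true exactly at the points $\alpha_k$.

**Claim 3.3.** *Under any valuation of the variables, $G_a(p,p')$ holds iff $p$ and $p'$ denote $\{\alpha_k\}$ and $\{\alpha_{k+1}\}$ for some $k$. In that case $p''$ denotes $\{\alpha_{k+2}\}$.*

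*Proof of Claim.* The "if" part and the last sentence are immediate. Suppose that $G_a(p,p')$ holds. Then $p$ and $p'$ are true only at points $\alpha_i$, and every $p$-point is incomparable with every $p'$-point, so their indices differ by 1.

Some $\alpha_j$ satisfies $p''$. It sees a $p$-point $\alpha_k$ with $j\ge k+2$, and it sees no $p'$-point. Since $\alpha_j$ sees $\alpha_{k-1}$ when $k>0$, and $p'$ is true somewhere, $p'$ denotes $\{\alpha_{k+1}\}$. It follows that $j=k+2$. The only other possible $p$-point is $\alpha_{k+2}$, where $p$ is false. ∎

The same holds for $G_b$. For the values of $p,p',q,q'$ that correspond to $k$ and $l$, the formula $\tau_d$ holds iff $f(k,l)=d$, as its only possible witness is $e_{k,l}$. So $A$ is true under every valuation of the variables in both frames. Hence no substitution instance of $\neg A$ is in $\Lambda$.

Now suppose that the $\ell\times\ell$ square cannot be tiled. Define variable-free formulas by $\rho_0=a_0$, $\rho_1=a_1$ and $\rho_{k+2}=\mathit{next}_a(\rho_k,\rho_{k+1})$. Define $\eta_l$ likewise from $b_0,b_1$. The instances

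$$A(\rho_k,\rho_{k+1},\eta_l,\eta_{l+1}),\qquad k,l<\ell,$$

cannot all be true in one model. Otherwise, by induction, all $G_a(\rho_k,\rho_{k+1})$ and $G_b(\eta_l,\eta_{l+1})$ with $k,l<\ell$ would be true. Choosing for each $(k,l)$ a $d$ that makes $\tau_d(\rho_k,\rho_{k+1},\eta_l,\eta_{l+1})$ true would then tile the square.

List these instances as $s_1(A),\dots,s_h(A)$. For each variable $v$ of $A$, put

$$s(v)=\bigvee_{j\le h}\big(F_j\wedge s_j(v)\big),\qquad\text{where }F_j=\neg s_j(A)\wedge\bigwedge_{i<j}s_i(A).$$

The formula $A$ is a Boolean combination of formulas that begin with $@_r$. So in any model one $F_j$ is true everywhere and the others are false everywhere. There $s(A)$ is equivalent to $s_j(A)$, which is false. Thus $s(\neg A)\in\mathrm{K4}_@\subseteq\Lambda$. ∎

## 4. Unification types

In this section and the next there are no parameters. For $1\le\kappa\le\omega$, let $\mathcal H_\kappa$ be the language $\mathcal H$ with exactly $\kappa$ nominals. All substitutions are taken within the language under consideration.

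For unifiers $s,s'$ of $\varphi$, write $s\succeq s'$ if there is a substitution $u$ such that $u(s(p))\leftrightarrow s'(p)$ is in $L_{\mathcal H}$ for all variables $p$ of $\varphi$. A set of unifiers is *complete* if, for every unifier $s'$, it contains some $s\succeq s'$. Unification is (at most) *finitary* if every formula has a finite complete set of unifiers. It is *nullary* if some formula has no minimal complete set. This is the case when a formula is unifiable but has no $\succeq$-maximal unifier.

**Theorem 4.1.** *In the language $\mathcal H_1$, unification in $L_{\mathcal H}$ is finitary.*

*Proof.* The idea is to record at the named point which traces may occur around it. We may assume that the only nominal $n$ occurs in $\varphi$. Define $\Delta$ and traces as in Section 2, for the rule $\varphi/\bot$.

Let $s'$ be a unifier of $\varphi$, and let $\Gamma$ be the set of subformulas of all $s'(\delta)$ with $\delta\in\Delta$. The $\Gamma$-trace of a point determines its $s'$-trace. Let $T_0$ be the set of $s'$-traces occurring in partial models without an $n$-point. For each $\Gamma$-trace $g$ of an $n$-point in a model, let $T_g$ be the set of $s'$-traces occurring in models whose $n$-point has $\Gamma$-trace $g$. Disjoint unions show that $T_0\subseteq T_g$, and that all of $T_0$ occurs in one partial model without an $n$-point.

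**Claim 4.2.** *All of $T_g$ occurs in one model whose $n$-point has $\Gamma$-trace $g$.*

*Proof of Claim.* Fix a cone $\mathfrak A$ of an $n$-point with $\Gamma$-trace $g$. For each member of $T_g$, take a model witnessing it and delete the cluster of its $n$-point. Form the disjoint union of $\mathfrak A$ and what remains. Let every point that used to see an $n$-point now see all of $\mathfrak A$. The result is a model.

The same members of $\Gamma$ are true somewhere in $\mathfrak A$ as in the cone of each old $n$-point. By induction on formulas, the remaining points keep their $\Gamma$-types and $\Gamma$-traces. A deleted point had $\Gamma$-trace $g$, like the $n$-point of $\mathfrak A$. ∎

Attach an $L$-cluster $C$ below suitable cones in these models, and read off the valuation that $s'$ gives to $C$. This yields two facts.

- (a) Let $S$ be $T_0$ or some $T_g$, let $X\subseteq S$, and let $C$ have no $n$-point. Then, over $\bigcup X$, some valuation makes $\varphi$ true throughout $C$ and puts the trace of $C$ in $S$.
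- (b) Let $X\subseteq T_0$, and let $C$ have exactly one $n$-point. Then, over $\bigcup X$, some valuation makes $\varphi$ true throughout $C$ and puts the trace of $C$ in some $T_g$.

Let $\mathcal S$ be the family of all sets $T_g$. Take new variables $z$ and $z_S$ for $S\in\mathcal S$, and let $\zeta_S=z_S\wedge\bigwedge_{S'\ne S}\neg z_{S'}$. Let $\theta$ be the implication with antecedent $\mathit{Agr}(\{z\}\cup\{z_S\mid S\in\mathcal S\})$ and consequent

$$\varphi\wedge\big(\neg\Diamond^+n\to[T_0]\big)\wedge\Big(\Diamond^+n\to\bigvee_{S\in\mathcal S}\big(\Diamond^+(n\wedge\zeta_S)\wedge[S]\big)\Big).$$

We check the extension property, with $C$ and $V$ as in the second half of the proof of Lemma 2.5. Cases 1 and 2 are treated in the same way. In Case 3, the consequent holds on $V$, and there are two possibilities.

- If $V$ contains $n$-points, then they all satisfy the same $\zeta_S$, all traces in $V$ belong to $S$, and $C$ has no $n$-point. Apply (a).
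- Otherwise all traces in $V$ belong to $T_0$. If $C$ has no $n$-point, apply (a). If it has one, apply (b) and make the corresponding $\zeta_{T_g}$ true there.

The substitution $s$ given by Fact 2.2 unifies $\varphi$ in $L_{\mathcal H}$, since all instances of the antecedent hold in all models. Let $u$ agree with $s'$ on the variables of $\varphi$. Put $u(z)=\bot$, and let $u(z_S)$ be the formula saying that the $\Gamma$-trace is some $g$ with $T_g=S$. Then $\theta$ is true throughout $u(\mathfrak M)$ for every model $\mathfrak M$. By Fact 2.2, $u(s(p))\leftrightarrow u(p)$ is in $L_{\mathcal H}$, and so $s\succeq s'$.

The formula $\theta$ depends only on $\varphi$, $T_0$ and $\mathcal S$. For a fixed $\varphi$ there are finitely many possibilities, so finitely many such $s$ form a complete set. ∎

**Theorem 4.3.** *In the language $\mathcal H_\kappa$ with $2\le\kappa\le\omega$, unification in $L_{\mathcal H}$ is nullary.*

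*Proof.* Let $\mu=\Diamond^+n_1\wedge\Diamond^+n_2$, and consider

$$\varphi=\Box^+(p\leftrightarrow\mu)\vee\Box^+\neg p,\qquad s_m(p)=\bigvee_{j=1}^m\big(\Diamond^+(n_1\wedge q_j)\wedge\Diamond^+(n_2\wedge q_j)\big).$$

In each model, $s_m(p)$ is equivalent to $\mu$ or to $\bot$. So $s_m$ is a unifier.

We first show that, if $s$ is a unifier and $s\succeq s_m$, then $s(p)$ contains at least $m$ variables. This is the usual lower bound for the one-way communication complexity of set disjointness [Kushilevitz and Nisan 1997].

Consider partial models that consist of two incomparable points, named $n_1$ and $n_2$, and a root attached below them. The value of $s(p)$ at the root does not depend on the values of the variables at the root. To see this, attach two such roots with different valuations, and apply $s(\varphi)$ at a point attached below both.

For $A,B\subseteq\{1,\dots,m\}$, let $\mathfrak M_{A,B}$ be the partial model of this form in which $q_j$ is true at the $n_1$-point iff $j\in A$ and at the $n_2$-point iff $j\in B$. All other variables and nominals are false. Then $s_m(p)$ holds at the root iff $A\cap B\neq\emptyset$.

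Let $u$ witness $s\succeq s_m$. In $u(\mathfrak M_{A,B})$, the valuation at the $n_1$-point depends only on $A$, and that at the $n_2$-point only on $B$. If $A$ and $A'$ give the same values to the variables of $s(p)$, then they meet the same sets $B$, and so $A=A'$. Hence there are at least $m$ such variables.

Now let $s$ be any unifier, and let $m$ exceed the number of variables in $s(p)$. Choose $q_0,\dots,q_m$ not occurring in $s(p)$, and put

$$s^*(p)=\big(\Diamond^+(n_1\wedge q_0)\wedge s(p)\big)\vee\big(\Diamond^+(n_1\wedge\neg q_0)\wedge s_m(p)\big).$$

Both $s(p)$ and $s_m(p)$ imply $\mu$, so in each model $s^*(p)$ is equivalent to one of them. Hence $s^*$ is a unifier. Substituting $\top$ and $\bot$ for $q_0$ gives $s^*\succeq s$ and $s^*\succeq s_m$. As $s\not\succeq s_m$, we have $s\not\succeq s^*$. So no unifier of $\varphi$ is maximal. ∎

## 5. Filtering unification

Call a formula *filtering* if for any two of its unifiers $s_1,s_2$ there is a unifier $s$ with $s\succeq s_1$ and $s\succeq s_2$. Ghilardi and Sacchetti [2004] introduced this notion for logics. Without nominals, a unifiable formula is filtering in $L$ iff it has a most general unifier, and this is decidable [Ghilardi 2000].

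**Theorem 5.1.** *For every finite $k\ge5$, it is undecidable whether a formula of $\mathcal H_k$ is filtering in $L_{\mathcal H}$, with substitutions taken in $\mathcal H_k$.*

We first represent unifiers by finite structures, with one sort for each of the nominals $n_1,\dots,n_k$. Let $P$ be a finite set of variables, each $p\in P$ having a nonempty set $I(p)\subseteq\{1,\dots,k\}$ of sorts.

A *structure* $\mathbf A$ consists of disjoint nonempty finite sets $A_1,\dots,A_k$ and relations $p^{\mathbf A}\subseteq\prod_{i\in I(p)}A_i$. Each tuple in $A_1\times\dots\times A_k$ gives every $p\in P$ a truth value. For a Boolean formula $\chi$ over $P$, we call $\mathbf A$ a *$\chi$-structure* if every tuple makes $\chi$ true. A *morphism* is a sort-preserving map that preserves all relations and their complements.

Put

$$\nu_i=n_i\wedge\bigwedge_{j\ne i}\neg\Diamond^+n_j,\qquad\mu_I=\bigwedge_{i\in I}\Diamond^+\nu_i,$$

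$$\Phi_\chi=\bigwedge_{p\in P}\big(\Box^+(p\leftrightarrow\mu_{I(p)})\vee\Box^+\neg p\big)\wedge\big(\mu_{\{1,\dots,k\}}\to\chi\big).$$

**Lemma 5.2.** *$\Phi_\chi$ is filtering iff any two $\chi$-structures have morphisms into a common $\chi$-structure.*

*Proof.* Let $\mathbf A$ be a $\chi$-structure. Order each $A_i$ and take a variable $q_a$ for each element $a$. A point *selects* the first $a\in A_i$ for which $q_a$ is true there, or the last element of $A_i$ if there is none. Let $\varepsilon_a$ be the Boolean formula saying that $a$ is selected, and put

$$s_{\mathbf A}(p)=\bigvee_{(a_i)\in p^{\mathbf A}}\ \bigwedge_{i\in I(p)}\Diamond^+(\nu_i\wedge\varepsilon_{a_i}).$$

This formula is true at $x$ iff $\mu_{I(p)}$ is true at $x$ and the elements selected by the $\nu_i$-points, for $i\in I(p)$, form a tuple in $p^{\mathbf A}$. So $s_{\mathbf A}$ unifies $\Phi_\chi$. If $h\colon\mathbf A\to\mathbf B$ is a morphism, the substitution $q_b\mapsto\bigvee_{h(a)=b}\varepsilon_a$ shows that $s_{\mathbf B}\succeq s_{\mathbf A}$.

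Next, let $s$ be any unifier of $\Phi_\chi$, and let $\Gamma$ be the set of subformulas of all $s(p)$ with $p\in P$. We define a structure $\mathbf A^s$. Its $i$th sort is a copy of the set of $\Gamma$-traces of $\nu_i$-points in partial models.

Since the language has only the nominals $n_1,\dots,n_k$, no nominal other than $n_i$ is true in the cone of a $\nu_i$-point. So, given $g=(g_i)_{i\in I}$ with $g_i$ of sort $i$, we can form a partial model $\mathfrak M_g$ as follows: take disjoint cones of $\nu_i$-points with $\Gamma$-traces $g_i$, and attach a root below them. The $\Gamma$-type of the root depends only on $\bigcup_ig_i$. For $I=I(p)$, put $g\in p^{\mathbf A^s}$ iff $s(p)$ is true at this root.

Suppose that $x$ satisfies $\mu_{I(p)}$ in some partial model, and let $g_i$ be the $\Gamma$-trace of its $\nu_i$-point for $i\in I(p)$. We claim that

$$x\models s(p)\quad\text{iff}\quad(g_i)_{i\in I(p)}\in p^{\mathbf A^s}.\tag{2}$$

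Attach a point $y$ below the cones of these $\nu_i$-points. It has the same $\Gamma$-type as the root of $\mathfrak M_g$. It also agrees with $x$ on $s(p)$, because $s(\Phi_\chi)$ holds at a point attached below both. This proves (2).

Applying (2) at the roots of the $\mathfrak M_g$ with $I=\{1,\dots,k\}$ shows that $\mathbf A^s$ is a $\chi$-structure. Since $s(p)$ implies $\mu_{I(p)}$, it also follows that $s_{\mathbf A^s}\succeq s$: for each element $a$ of $\mathbf A^s$, replace $q_a$ by the formula saying that the $\Gamma$-trace is $a$.

Finally, suppose that $u$ witnesses $s\succeq s_{\mathbf A}$. For $a\in A_i$, take a one-point partial model $\mathfrak M_a$ satisfying $\nu_i\wedge\varepsilon_a$, and let $h(a)$ be the $\Gamma$-trace of its point in $u(\mathfrak M_a)$. Given $(a_i)_{i\in I(p)}$, obtain $\mathfrak M$ by attaching a root below the disjoint union of the $\mathfrak M_{a_i}$. Then $(a_i)\in p^{\mathbf A}$ iff $s_{\mathbf A}(p)$ holds at the root of $\mathfrak M$, iff $s(p)$ holds at the root of $u(\mathfrak M)$. By (2), this is so iff $(h(a_i))\in p^{\mathbf A^s}$. Thus $h\colon\mathbf A\to\mathbf A^s$ is a morphism.

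The lemma follows. If $s\succeq s_{\mathbf A},s_{\mathbf B}$, then $\mathbf A$ and $\mathbf B$ map into $\mathbf A^s$. If $\mathbf A^{s_1}$ and $\mathbf A^{s_2}$ map into a $\chi$-structure $\mathbf B$, then $s_{\mathbf B}\succeq s_1,s_2$. ∎

The condition in Lemma 5.2 is a form of the joint embedding property. Braunfeld [2019] proved that property undecidable for graph classes given by finitely many forbidden induced subgraphs, and Bodirsky et al. [2022] did so for universal Horn sentences. Like the latter authors, we reduce a universality problem. We need a separate reduction because our axioms may mention only one element of each sort.

*Proof of Theorem 5.1.* A nondeterministic *two-tape automaton* has a finite set of states, an initial state $q_0$ and some final states. Each transition reads one letter $c\in\{0,1\}$ from one of the two tapes. A pair of words is accepted if some run reads both words completely and ends in a final state. It is undecidable whether such an automaton accepts all pairs [Fischer and Rosenberg 1968].

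Given an automaton, write $X=A_1\cup A_2$ and $Y=A_3\cup A_4$, and use the following relations:

- directed edges $\xrightarrow{c}$ between $A_1$ and $A_2$ and between $A_3$ and $A_4$, in both directions;
- $\mathit{Start}\subseteq A_1\times A_3$ and $\mathit{End}\subseteq X\cup Y$;
- $R_q\subseteq X\times Y$ for each state $q$;
- $\mathit{On}\subseteq A_5$ and $Z\subseteq(X\cup Y)\times A_5$.

Each relation is split into members of $P$ according to the sorts of its arguments. Let $\chi$ be the conjunction of the following axioms, for $x,x'\in X$, $y\in Y$, $w,w'\in X\cup Y$ and $e\in A_5$. In every instance, the elements mentioned have distinct sorts.

1. $\mathit{Start}(x,y)\to R_{q_0}(x,y)$.
2. $R_q(x,y)\wedge(x\xrightarrow{c}x')\to R_{q'}(x',y)$, for each transition from $q$ to $q'$ that reads $c$ from the first tape, and symmetrically for the second tape.
3. $\neg\big(R_q(x,y)\wedge\mathit{End}(x)\wedge\mathit{End}(y)\big)$, for each final state $q$.
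4. $\mathit{On}(e)\wedge\mathit{End}(w)\to Z(w,e)$, and $\mathit{On}(e)\wedge(w\xrightarrow{c}w')\wedge Z(w',e)\to Z(w,e)$.
5. $\neg\big(\mathit{On}(e)\wedge\mathit{Start}(x,y)\wedge Z(x,e)\wedge Z(y,e)\big)$.

A structure *spells* a pair of words $(v_1,v_2)$ if, for some $(x,y)\in\mathit{Start}$, there are paths into $\mathit{End}$ labelled $v_1$ from $x$ and $v_2$ from $y$. By axioms 1–3, a $\chi$-structure spells no accepted pair. By axioms 4 and 5, a $\chi$-structure with $\mathit{On}\ne\emptyset$ spells no pair at all.

Suppose that some pair $(v_1,v_2)$ is not accepted. Let $\mathbf A$ consist of two simple paths labelled $v_1$ and $v_2$, starting in $A_1$ and $A_3$, with isolated elements in any sorts left empty. The first elements of the paths form the only $\mathit{Start}$ pair, and their last elements form $\mathit{End}$. Take the least relations $R_q$ satisfying axioms 1 and 2, and let $\mathit{On}=Z=\emptyset$. Then $\mathbf A$ is a $\chi$-structure.

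Let $\mathbf B$ be the $\chi$-structure with one element of each sort in which only $\mathit{On}$ is nonempty. A structure receiving morphisms from both would spell $(v_1,v_2)$ and have $\mathit{On}\ne\emptyset$, so it is not a $\chi$-structure.

Suppose instead that all pairs are accepted. Then no $\chi$-structure spells any pair. Given two $\chi$-structures, take their disjoint union sort by sort. For $w$ in one part and $e$ in the other, put $Z(w,e)$ iff some path, possibly empty, leads from $w$ into $\mathit{End}$. No other relation holds between the parts.

Axioms 1–3 are inherited from the parts. So are the instances of axioms 4 and 5 in which $e$ lies in the same part as the other elements. When $e$ lies in the other part, axiom 4 holds by the definition of $Z$, and axiom 5 holds because neither part spells a pair. So the union is a $\chi$-structure, and the inclusions are morphisms.

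By Lemma 5.2, $\Phi_\chi$ is filtering iff the automaton accepts all pairs. ∎

## 6. Applications to description logics

Baader and Narendran [2001] proposed concept unification as a way of detecting redundancy in knowledge bases. The description logic $\mathcal{SO}$ extends $\mathcal{ALC}$ with transitive roles and nominals. Over a single transitive role $R$, its concepts are the $\mathcal H$-formulas interpreted in K4-frames. Here $\exists R.C$ corresponds to $\Diamond C$, and concept constants correspond to parameters.

A knowledge base $\mathcal K$ is a finite set of inclusions $C\sqsubseteq D$ and assertions $a:C$ and $R(a,b)$. We allow concept variables to occur in $\mathcal K$. Concepts $C$ and $D$ are *unifiable relative to $\mathcal K$* if some substitution $s$ of concepts for variables makes $s(C)$ and $s(D)$ equivalent in all models of $s(\mathcal K)$.

The three kinds of axioms translate into $\forall(C\to D)$, $@_aC$ and $@_a\Diamond b$. If $\widehat{\mathcal K}$ is the conjunction of the translations, we are asking for a unifier of $\widehat{\mathcal K}\to\forall(C\leftrightarrow D)$ with values in $\mathcal H$. Theorem 3.1 therefore gives the following.

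**Theorem 6.1.** *For $\mathcal{SO}$ restricted to a single, transitive role, concept unification with constants relative to arbitrary knowledge bases is decidable.*

Neither restriction on the role can be dropped, even for the empty knowledge base. The problem is undecidable for one non-transitive role by Pawlowski [2026], since nominals in a unifier of a nominal-free formula can be replaced by $\bot$. It is undecidable for two transitive roles by the theorem on nominals in Wolter and Zakharyaschev [2008].

## 7. Conclusion

Adding nominals to K4, S4, GL or Grz preserves the decidability of unification and admissibility. Decidability is lost once the substituted formulas can use a satisfaction operator to look outside the current cone. Nominals alone affect the set of all unifiers: with two it may have no maximal elements, and with a fixed finite number of at least five its directedness is undecidable.

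We do not know whether being filtering is decidable with two, three or four nominals. The case of infinitely many nominals is also open, since Lemma 5.2 uses the absence of spare nominals. It would also be interesting to know whether Theorem 2.1 survives the addition of graded modalities.

## References

Baader, F. and Narendran, P. 2001. Unification of concept terms in description logics. *Journal of Symbolic Computation* 31, 277–305.

Berger, R. 1966. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66.

Bodirsky, M., Rydval, J. and Schrottenloher, A. 2022. Universal Horn sentences and the joint embedding property. *Discrete Mathematics and Theoretical Computer Science* 23(2), #4.

Braunfeld, S. 2019. The undecidability of joint embedding and joint homomorphism for hereditary graph classes. *Discrete Mathematics and Theoretical Computer Science* 21(2), #9.

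Chagrov, A. and Zakharyaschev, M. 1997. *Modal Logic*. Oxford University Press.

Fischer, P. C. and Rosenberg, A. L. 1968. Multitape one-way nonwriting automata. *Journal of Computer and System Sciences* 2, 88–101.

Ghilardi, S. 2000. Best solving modal equations. *Annals of Pure and Applied Logic* 102, 183–198.

Ghilardi, S. and Sacchetti, L. 2004. Filtering unification and most general unifiers in modal logic. *Journal of Symbolic Logic* 69, 879–906.

Jeřábek, E. 2015a. Rules with parameters in modal logic I. *Annals of Pure and Applied Logic* 166. arXiv:1305.4912.

Jeřábek, E. 2015b. Blending margins: the modal logic K has nullary unification type. *Journal of Logic and Computation* 25, 1231–1240.

Jeřábek, E. 2020. Rules with parameters in modal logic II. *Annals of Pure and Applied Logic* 171. arXiv:1905.13157.

Kushilevitz, E. and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

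Pawlowski, P. 2026. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898.

Peterson, G., Reif, J. and Azhar, S. 2001. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 957–992.

Rybakov, V. V. 1997. *Admissibility of Logical Inference Rules*. Elsevier.

Wolter, F. and Zakharyaschev, M. 2008. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Transactions on Computational Logic* 9(4). arXiv:cs/0609052.
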